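\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{assumption}{\sc Assumption}[section]
\newtheorem{definition}{\sc Definition}
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CL}{\textsc{c-lasso}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Heterogeneous Groups and a Two-Dimensional Barrier\\ for the Classifier-Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the Classifier-Lasso estimates in a linear panel whose slopes vary within latent groups. With a fixed number $K$ of groups, consistent unit-by-unit estimates and a vanishing tuning parameter, its centres approach the minimisers of an expected product of distances. Stationary points of this criterion obey a geometric constraint. In a ball surrounded by diffuse heterogeneity, the centres are either bounded in number, independently of $K$, or lie on a Lipschitz graph over a two-dimensional plane. Hence, with three or more regressors and a slope density bounded below on some cube, the dispersion within the estimated groups stays above a constant that does not depend on $K$. This survives post-Lasso refitting and slow growth of $K$. With the correct $K\ge2$, and within-group deviations having densities with connected support, the estimator is inconsistent for almost all centres and group shares, contrary to a recent claim. If instead part of each group sits exactly at its centre, a fixed share of units with bounded deviations can be tolerated. We find the exact threshold for one or two regressors, and give conditions under which post-Lasso keeps its oracle property.
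\end{abstract}

\section{Introduction}

Panel structure models replace the $N$ slope vectors of a panel by $K$ unknown values, each shared by a latent group of units. Two estimators are in wide use. One is \emph{k-means}; see \cite{LN} and \cite{BM}. The other is the Classifier-Lasso (\CL) of \cite{SSP}, extended by \cite{SJ} and \cite{SWJ}. It penalises the product of the distances from each unit's slope to the $K$ centres, and its original theory assumes exact homogeneity within groups.

There are two main ways to justify a grouping estimator without that assumption. The first is that the groups are real and the slopes are scattered around their centres. \cite{CK} (CK) propose this model and reject within-group homogeneity in a range of datasets. Their Theorem 1 states that \CL{} still estimates the centres consistently. The second is that groups are an approximation device, which becomes accurate as $K$ grows. \cite{BLM} establish this for \emph{k-means}. In an intermediate model, \cite{Nishi} shows that \emph{k-means} recovers baseline slopes when the departures from them are asymptotically negligible in aggregate.

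We show that neither justification holds in general for \CL, and we identify a form of heterogeneity that it does tolerate. Let $F$ be the distribution of the slopes $\beta_i\in\R^p$. For fixed $K$ and a vanishing tuning parameter, the centres asymptotically minimise $E\prod_k\|\beta_i-a_k\|$ (Theorem \ref{limit}). Our contributions concern this criterion and its sample version.

The main one is a barrier at dimension two. In a ball surrounded by a diffuse component of $F$, any large collection of centres must lie on a two-dimensional surface (Theorem \ref{barrier}). Consequently, if $p\ge3$ and $F$ has a density bounded below on some cube, the estimated groups do not become approximately homogeneous, whether $K$ is large and fixed or grows slowly (Theorem \ref{dispersion}). For a spherical Gaussian group with variance $p\sigma^2$, the limiting centres remove only $O(\sigma^2\log p)$ of that variance, however many are fitted (Corollary \ref{gauss}). In contrast, the limiting centres fill any bounded atomless distribution when $p=1$, and may or may not do so when $p=2$ (Theorem \ref{low}).

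The mechanism is short to describe. Subtracting the first-order conditions of two centres shows that their difference is annihilated by an average of reflections. Such an average is $I-2A$, with $A$ positive semidefinite of trace one, so it annihilates at most two dimensions. Products of distances are subharmonic, and this forces all pairs in a crowded ball to share nearly the same $A$.

Our second contribution concerns the model of CK with the correct $K\ge2$. For any within-group densities with connected support, \CL{} is inconsistent for almost all centres and shares (Theorem \ref{incons}). The third is positive. When part of each group sits exactly at its centre, \CL{} withstands a non-vanishing share of units with bounded deviations, and under rate conditions post-Lasso retains its oracle property (Theorem \ref{partial}).

Related mathematics appears in several places. Theorem \ref{limit} is an analogue of the theorem of \cite{Pollard} for \emph{k-means}. For $p\le2$ the limiting centres are the roots of an $L^1$-extremal polynomial, and the duality and convex hull arguments we use for them are classical; see \cite{ST} for the $L^2$ theory. The planar example in Theorem \ref{low} is inspired by \cite{AV} and \cite{SiT}. The collapse of all centres under spherical symmetry has a sup-norm counterpart in \cite{HPS}, and critical points of point-charge potentials are studied by \cite{GNS}. The exact recovery in Theorem \ref{partial} is an instance of the familiar robustness of $\ell_1$ fitting; see \cite{CT}. We know of no earlier result resembling Theorems \ref{barrier} and \ref{dispersion}.

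Section \ref{theory} develops the limit theory and the barrier, Section \ref{inference} treats partial heterogeneity, and Section \ref{discussion} concludes. All proofs are in the Appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $B(z,r)$ for a closed ball, and $B_r=B(0,r)$. For $a=(a_1,\ldots,a_K)\in(\R^p)^K$ put
\[
W_a(z)=\prod_{k=1}^K\|z-a_k\|.
\]
The products omitting factor $k$, or factors $j$ and $l$, are $W_{a,k}$ and $W_{a,jl}$. The distance $d(a,b)$ is the minimum of $\max_k\|a_k-b_k\|$ over relabellings, and uniqueness of centres is always up to relabelling. For measures, $F\ge G$ means that $F-G$ is nonnegative. ``With probability approaching one'' is abbreviated to w.p.a.1.

\section{Theoretical considerations}\label{theory}

After the fixed effects have been removed by demeaning, the model is
\begin{equation}
y_{it}=\beta_i'x_{it}+\varepsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T.
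\end{equation}
Let $S_i=T^{-1}\sum_tx_{it}x_{it}'$, and let $\widetilde\beta_i$ be the unit-by-unit least squares estimator. Up to an additive constant, the \CL{} criterion is
\begin{equation}\label{crit}
Q(b,a)=\frac1{2N}\sum_{i=1}^N(b_i-\widetilde\beta_i)'S_i(b_i-\widetilde\beta_i)+\frac\lambda N\sum_{i=1}^NW_a(b_i),\qquad\lambda>0.
\end{equation}
Unless stated otherwise, $(\widehat\beta,\widehat\alpha)$ is a global minimiser. Limits are taken as $N,T\to\infty$.

\begin{assumption}\label{iid}
The slopes $\beta_i$ are independent with common distribution $F$.
\end{assumption}

\begin{assumption}\label{reg}
\leavevmode
\begin{enumerate}[nosep]
\item $K$ is fixed, $F$ has at least $K$ support points, and $\int\|z\|^KdF<\infty$.
\item For some $c_0>0$, w.p.a.1 all eigenvalues of all the $S_i$ are at least $c_0$.
\item $N^{-1}\sum_i\|\widetilde\beta_i-\beta_i\|^K\to_P0$ and $\lambda\to0$.
\end{enumerate}
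\end{assumption}

\begin{remark}\label{primitive}
Suppose the original regressors and errors are i.i.d., sub-Gaussian and mutually uncorrelated, the regressors have nonsingular covariance $\Sigma$, and $\log N=o(T)$. Then $\max_i\|S_i-\Sigma\|$ and $\max_i\|\widetilde\beta_i-\beta_i\|$ are $O_P(\sqrt{\log N/T})$, which gives the conditions on $S_i$ and $\widetilde\beta_i$.
\end{remark}

Define $L(a;F)=\int W_a\,dF$, and let $\mathcal A_K(F)$ be its set of minimisers.

\begin{theorem}\label{limit}
Under Assumptions \ref{iid} and \ref{reg}, $\mathcal A_K(F)$ is nonempty and compact, and $d(\widehat\alpha,\mathcal A_K(F))\to_P0$. Moreover, $N^{-1}\sum_i\|\widehat\beta_i-\beta_i\|\to_P0$.
\end{theorem}

\begin{definition}
Let $F$ have a finite $K$th moment. The centres $a$ are \emph{stationary} for $F$ if each $a_k$ minimises $L(a;F)$ when the other centres are held fixed.
\end{definition}

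Each $a_k$ is then a weighted spatial median. Put
\[
s_k(z)=\frac{a_k-z}{\|a_k-z\|},\qquad v_k(a;F)=\int_{z\ne a_k}s_k(z)W_{a,k}(z)\,dF(z).
\]
Since $L$ is convex in each $a_k$, stationarity is equivalent to
\begin{equation}\label{foc}
\|v_k(a;F)\|\le F(\{a_k\})\,W_{a,k}(a_k),\qquad k=1,\ldots,K.
\end{equation}

In the model of CK, a share $\pi_k>0$ of the units has slopes $\beta_i=\alpha_k+\eta_i$, where $\eta_i$ has a group-specific law $F_k$.

\begin{theorem}\label{incons}
Let $K\ge2$, and let $F_1,\ldots,F_K$ have densities and finite $K$th moments. If $p=1$, suppose that the support of $F_1$ is an interval. For Lebesgue almost every $(\alpha,\pi)$, the centres $\alpha$ are not stationary for $F=\sum_k\pi_kF_k(\cdot-\alpha_k)$. For such $(\alpha,\pi)$, under Assumptions \ref{iid} and \ref{reg}, there is $c>0$ with $d(\widehat\alpha,\alpha)\ge c$ w.p.a.1.
\end{theorem}

\begin{remark}
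The theorem covers mean-zero Gaussian deviations, as well as symmetric groups with disjoint supports. The consistency of the centres stated in Theorem 1 of CK therefore does not hold. Their favourable simulations have a simple explanation. Take $p=1$, $K=2$, $\alpha_1<\alpha_2$, and symmetric deviations smaller in absolute value than $\alpha_2-\alpha_1$. Direct calculation gives
\[
v_1(\alpha;F)=v_2(\alpha;F)=\pi_1\int|\eta|\,dF_1-\pi_2\int|\eta|\,dF_2.
\]
Their design has two groups of equal size and equal variance, so it satisfies this balance condition apart from a Gaussian tail.
\end{remark}

\subsection{The geometry of the grouping centres}

One might hope to absorb within-group heterogeneity by fitting more groups. From now on $K$ is simply the number of fitted centres. The next theorem restricts where they can be.

\begin{theorem}\label{barrier}
Let $p\ge3$, let $K$ be arbitrary, and let $a$ be stationary for $F$. Fix a ball $B(z_0,r)$ and a number $\kappa\ge36$. Suppose that $F\ge\gamma G$, where $\gamma>0$ and $G$ is a probability measure on $\{\|z-z_0\|\ge2\kappa r\}$ that is invariant under rotations about $z_0$. Then at least one of the following holds.
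\begin{enumerate}[nosep,label=(\roman*)]
\item The ball contains fewer than $2+2\log(2^{p+1}\kappa/\gamma)$ centres, counted with multiplicity.
\item There is an orthogonal projection $\Pi$ of rank two such that
\begin{equation}\label{graph}
\|(I-\Pi)(a_j-a_l)\|\le\frac{18}\kappa\|a_j-a_l\|\quad\text{for all }a_j,a_l\in B(z_0,r).
\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{graph} places all the centres in the ball on one Lipschitz graph over a plane. No constant depends on $K$, and $F$ is otherwise unrestricted. If some group has an everywhere positive continuous density, the hypothesis holds for every ball and every $\kappa$, with a suitable $\gamma$.

\begin{corollary}\label{gauss}
Let $p\ge3$ and $F\ge\pi_1N(\alpha_1,\sigma^2I_p)$ with $\pi_1>0$. There is an absolute constant $C$ such that, for every $K$, every $a$ stationary for $F$, and $\beta\sim N(\alpha_1,\sigma^2I_p)$,
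\[
E\min_k\|\beta-a_k\|^2\ \ge\ \sigma^2\bigl\{p-4\log p-2\log\log(e/\pi_1)-C\bigr\}.
\]
\end{corollary}

A single centre at $\alpha_1$ already achieves $p\sigma^2$. For large $p$, all the centres together barely improve on it.

\subsection{Classification under group heterogeneity}

As in CK, unit $i$ is assigned to the centre nearest to $\widehat\beta_i$. Call its index $\widehat g_i$, with ties resolved in favour of the smallest index. The dispersion of the true slopes within the estimated groups is
\[
\widehat D=\inf_{m_1,\ldots,m_K\in\R^p}\frac1N\sum_{i=1}^N\|\beta_i-m_{\widehat g_i}\|.
\]
This is a lower bound on the average error of any estimator that is constant on these groups, including post-Lasso.

\begin{theorem}\label{dispersion}
Let $p\ge3$ and let Assumption \ref{iid} hold. Suppose that $F$ is at least $\gamma>0$ times the uniform distribution on some cube of side $2R$. Allow $K$ and $\lambda$ to depend on $(N,T)$, and let $(\widehat\beta,\widehat\alpha)$ be any local minimiser of \eqref{crit} such that
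\begin{equation}\label{growth}
K^{2p+4}\Bigl(N^{-1/p}+\frac1N\sum_{i=1}^N\|\widehat\beta_i-\beta_i\|\Bigr)\to_P0.
\end{equation}
Then $\widehat D\ge cR$ w.p.a.1, where $c>0$ depends only on $p$ and $\gamma$.
\end{theorem}

\begin{remark}
By Theorem \ref{limit}, global minimisers satisfy \eqref{growth} under Assumption \ref{reg}. For growing $K$, keep the eigenvalue condition, and suppose that $N^{-1}\sum_i\|\widetilde\beta_i-\beta_i\|^2=O_P(T^{-1})$ and that w.p.a.1 all $\widetilde\beta_i$ lie in a ball of radius $R_1$. Compare a global minimiser with $b=\widetilde\beta$ and all centres at the middle of that ball. This gives $c_0N^{-1}\sum_i\|\widehat\beta_i-\widetilde\beta_i\|^2\le2\lambda R_1^K$, so \eqref{growth} holds if
\[
K^{2p+4}\bigl\{N^{-1/p}+T^{-1/2}+(\lambda R_1^K)^{1/2}\bigr\}\to0.
\]
When $N$ and $1/\lambda$ are powers of $T$, this permits polynomial growth of $K$ if $R_1\le1$, and logarithmic growth otherwise. Some restriction is needed, since $K=N$ gives every unit its own group. In the same setting, \emph{k-means} on the $\widetilde\beta_i$ has dispersion $O_P(K^{-1/p}+T^{-1/2})$, by comparison with a grid; see also \cite{BLM}.
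\end{remark}

The next result shows that the barrier starts exactly at $p=3$. Let
\[
D_K(F)=\sup_{a\in\mathcal A_K(F)}\int\min_k\|z-a_k\|\,dF(z).
\]

\begin{theorem}\label{low}
\leavevmode
\begin{enumerate}[nosep,label=(\roman*)]
\item If $p=1$ and $F$ is atomless with bounded support, then $D_K(F)\to0$ as $K\to\infty$.
\item If $p\ge2$ and $F$ has a finite $K$th moment and a density invariant under rotations about $z_0$, then the only minimiser is $a_1=\cdots=a_K=z_0$.
\item If $p=2$, there are continuous densities on the unit disc, arbitrarily close to the uniform density in the supremum norm, with $\liminf_KD_K(F)=0$.
\end{enumerate}
\end{theorem}

\section{Inference under partial heterogeneity}\label{inference}

Suppose now that some units share baseline slopes exactly, while the rest deviate:
\begin{equation}\label{weak}
F=\sum_{k=1}^K\pi_k\delta_{\alpha_k}+H.
\end{equation}
Here the $\alpha_k$ are distinct, $\pi_k>0$, and $H$ is a measure with bounded support and no mass at any $\alpha_k$. This is a random-slope version of the weak group structure of \cite{Nishi}. We hold $H$ fixed, so neither the share of deviating units nor the size of their deviations vanishes. Define
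\[
c_k=\prod_{l\ne k}\|\alpha_k-\alpha_l\|,\qquad v_k=v_k(\alpha;H),\qquad\tau=\max_k\frac{\|v_k\|}{\pi_kc_k}.
\]
Let $G_k=\{i:\beta_i=\alpha_k\}$ and $\widehat G_k=\{i:\widehat\beta_i=\widehat\alpha_k\}$. Denote the pooled least squares estimators on these two sets by $\widehat\alpha_k^{\rm or}$ and $\widehat\alpha_k^{\rm post}$.

\begin{theorem}\label{partial}
Let Assumptions \ref{iid} and \ref{reg} hold, with $F$ given by \eqref{weak}.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $\tau>1$, then $d(\widehat\alpha,\alpha)$ is bounded away from zero w.p.a.1.
\item If $\tau<1$ and $p\le2$, then $\alpha$ is the unique minimiser of $L(\cdot;F)$, and so $d(\widehat\alpha,\alpha)\to_P0$. For any $p$, uniqueness and $\tau<1$ both hold if $H(\R^p)\le\epsilon_0\min_k\pi_k$. Here $\epsilon_0>0$ depends only on $\alpha$ and on a ball containing the support of $F$.
\item Suppose that $\alpha$ is the unique minimiser and $\tau<1$. Suppose also that $\max_i\|S_i-\Sigma\|=o_P(1)$ for a positive definite $\Sigma$, and that $\max_i\|\widetilde\beta_i-\beta_i\|=o_P(\lambda)$. Then, after relabelling, $G_k\subseteq\widehat G_k$ w.p.a.1 and
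\[
\widehat\alpha_k=\alpha_k-\lambda\pi_k^{-1}\Sigma^{-1}v_k+o_P(\lambda).
\]
If in addition $H$ has a bounded density, then $\widehat\alpha^{\rm post}_k-\widehat\alpha^{\rm or}_k=O_P(\lambda^{p+1})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the conditions of (iii), post-Lasso is $\sqrt{NT}$-equivalent to the oracle whenever $NT\lambda^{2p+2}\to0$. In the setting of Remark \ref{primitive}, a suitable $\lambda$ exists if $N(\log N)^{p+1}=o(T^p)$. The refit must use only the units with $\widehat\beta_i=\widehat\alpha_k$, and leave the others unclassified. The tolerance can be large. With equally likely baselines $\pm1$ and a share $\epsilon$ of slopes uniform on $[-1,1]$, we have $\tau=\epsilon/(1-\epsilon)$, so \CL{} is consistent for every $\epsilon<1/2$. These baselines are not a fixed point of population \emph{k-means} for any $\epsilon>0$.
\end{remark}

\section{Discussion}\label{discussion}

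Under exact grouping, \CL{} and \emph{k-means} have the same target. Under heterogeneity they serve different purposes. \CL{} can find exactly homogeneous groups among a fixed share of deviating units. It does not generally estimate the centres of continuously heterogeneous groups, and under the conditions of Theorem \ref{dispersion} adding groups cannot make them homogeneous. A rejection of within-group homogeneity, such as those reported by CK, should therefore not be answered simply by raising $K$ in \CL.

Our results concern minimisers of \eqref{crit}, and we have not analysed any particular numerical algorithm. The constant in Theorem \ref{dispersion} is small and has not been optimised. Two questions remain open for $p\ge3$: whether the surface in Theorem \ref{barrier} can be replaced by a curve, and what the exact threshold in Theorem \ref{partial} is.

\appendix
\section*{Appendix}
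\section{Theoretical Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Section \ref{main} proves the results of the text. It uses four lemmas, which are stated in Section \ref{aux} and proved, independently of the theorems, in Section \ref{auxproofs}. Positive constants $c$ and $C$ may change from line to line. We also use two published facts.

\emph{Markov's inequality} \citep{BE}. A complex polynomial $q$ of degree at most $K$ satisfies $\max_{[-1,1]}|q'|\le K^2\max_{[-1,1]}|q|$.

\emph{Dudley's bound} \citep{Dudley}. Let $p\ge3$, and let $P_N$ be the empirical measure of $N$ independent draws from a law $P$ on a bounded subset of $\R^p$. The supremum of $|\int h\,d(P_N-P)|$ over $1$-Lipschitz $h$ has expectation $O(N^{-1/p})$.

Throughout, $\widehat F$ and $\widetilde F$ are the empirical distributions of the $\widehat\beta_i$ and the $\widetilde\beta_i$.

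\subsection{Proofs of main results}\label{main}

\subsubsection*{Proof of Theorem \ref{limit}}
By Lemma \ref{compact}, $\mathcal A_K(F)$ is nonempty and compact. Fix $a^*$ in it. Telescoping the product, H\"older's inequality and the law of large numbers give $L(a^*;\widetilde F)\to_PL(a^*;F)$. The inequality $Q(\widehat\beta,\widehat\alpha)\le Q(\widetilde\beta,a^*)$ therefore yields, w.p.a.1,
\[
\frac{c_0}{2\lambda N}\sum_i\|\widehat\beta_i-\widetilde\beta_i\|^2+L(\widehat\alpha;\widehat F)\le L(a^*;F)+o_P(1).
\]
Since $\lambda\to0$, we obtain $N^{-1}\sum_i\|\widehat\beta_i-\beta_i\|\to_P0$. Every subsequence thus has a further subsequence along which, almost surely, $\widehat F\to F$ weakly and $\limsup L(\widehat\alpha;\widehat F)\le L(a^*;F)$. Along it, Lemma \ref{compact} shows that $\widehat\alpha$ is bounded and that all its limit points belong to $\mathcal A_K(F)$. The same argument applies to any points with $Q\le Q(\widetilde\beta,a^*)$. This sublevel set is therefore compact w.p.a.1, so a global minimiser does exist.\qed

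\subsubsection*{Proof of Theorem \ref{incons}}
Since $F$ has no atoms, stationarity of $\alpha$ requires
\begin{equation}\label{linear}
\sum_{k=1}^K\pi_ku_k(\alpha)=0,\qquad u_k(\alpha)=v_2\bigl(\alpha;F_k(\cdot-\alpha_k)\bigr).
\end{equation}
Fix all centres except $\alpha_2$. Then $u_1(\alpha)=0$ says that $\alpha_2$ is a spatial median of the measure $W_{\alpha,2}(z)\,dF_1(z-\alpha_1)$. This measure does not depend on $\alpha_2$, has a density, and has a finite first moment. Its median is unique, by strict convexity if $p\ge2$ and because its support is an interval if $p=1$. Hence $u_1(\alpha)\ne0$ for almost every $\alpha$.

For such $\alpha$, the solutions $\pi$ of \eqref{linear} lie in an affine subspace that misses a vertex of the simplex, so they form a null set. Fubini's theorem proves the first claim. If $\alpha$ is not stationary, it has positive distance from the compact, relabelling-invariant set $\mathcal A_K(F)$. Theorem \ref{limit} gives the second claim.\qed

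\subsubsection*{Proof of Theorem \ref{barrier}}
Translate so that $z_0=0$. By Lemma \ref{subharm} with $\rho=\kappa r$, condition \eqref{surround} holds with $\Gamma=2^p/\gamma$. The theorem now follows from Lemma \ref{core}.\qed

\subsubsection*{Proof of Corollary \ref{gauss}}
Stationarity is preserved by translation and scaling, so take $\alpha_1=0$ and $\sigma=1$. Apply Lemmas \ref{subharm} and \ref{core} with $r=4\sqrt p$, $\kappa=36$, and $G$ the law of $\beta$ given $\|\beta\|\ge72r$. We may take $\Gamma=2^p/\gamma$, where $\gamma=\pi_1\Pr(\|\beta\|\ge72r)\ge\pi_1e^{-Cp}$. With $\delta=1/(4p)$, there are points $z_1,\ldots,z_J\in B_r$, with $J\le Cp^2\log(e/\pi_1)$, such that every centre in $B_r$ is within $p^{-1/2}$ of one of them. Put $z_0=0$.

Let $Y(z)=\|\beta\|^2-\|\beta-z\|^2=2\beta'z-\|z\|^2$. Since $Ee^{Y(z)/2}=1$, Jensen's inequality gives
\[
E\max_{0\le j\le J}Y(z_j)\le2\log(J+1).
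\]
Replacing a centre in $B_r$ by its nearest $z_j$ changes $Y$ by at most $(2\|\beta\|+2r)p^{-1/2}$, whose mean is at most $10$. For every centre outside $B_r$ we have $Y(a_k)\le\|\beta\|^2\mathbf 1\{\|\beta\|^2>4p\}$. This is at most $4(\|\beta\|^2-p)^2/(9p)$, whose mean is $8/9$. Therefore
\[
E\min_k\|\beta-a_k\|^2=p-E\max_kY(a_k)\ge p-2\log(J+1)-11.\qed
\]

\subsubsection*{Proof of Theorem \ref{dispersion}}
At a local minimiser of \eqref{crit}, each $\widehat\alpha_k$ locally minimises a convex function, namely $L(\cdot;\widehat F)$ with the other centres fixed. Hence $\widehat\alpha$ is stationary for $\widehat F$. We use only this fact and \eqref{growth}. Both are preserved by similarities, so we may take the cube to be $\mathcal C=[-1,1]^p$. Constants below depend only on $p$ and $\gamma$.

Let $\Delta$ be the supremum of $|\int h\,d(\widehat F-F)|$ over $1$-Lipschitz functions $h$ that vanish outside $\mathcal C$. Such an $h$ is unchanged by composition with the projection onto $\mathcal C$. Dudley's bound for the projected slopes gives $\Delta\le N^{-1}\sum_i\|\widehat\beta_i-\beta_i\|+O_P(N^{-1/p})$. Thus $K^{2p+4}\Delta\to_P0$.

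\emph{Step 1: $\widehat F$ satisfies \eqref{surround}.} Let $U$ be a product of at most $K$ distance functions, and let $M=\max_{\mathcal C}U$. On any line, $U$ is the modulus of a complex polynomial of degree at most $K$. Markov's inequality on segments parallel to the axes shows that $U$ is $\sqrt pK^2M$-Lipschitz on $\mathcal C$. Put
\[
\Omega=\mathcal C\setminus B_{1/2},\qquad h(z)=U(z)\dist(z,\Omega^c),\qquad I_h=2^{-p}\int h\,dz.
\]
Then $h$ is $CK^2M$-Lipschitz, vanishes outside $\Omega$, and satisfies $h\le U$.

By Lemma \ref{subharm} and the maximum principle, $U=M$ at a boundary point of $\mathcal C$. A subcube of $\mathcal C$ of side $1/(4pK^2)$ containing that point lies in $\Omega$, and $U\ge3M/4$ on it. On the concentric cube of half that side, $\dist(z,\Omega^c)\ge cK^{-2}$. Hence $I_h\ge cMK^{-2p-2}$. It follows that w.p.a.1, simultaneously for all $U$,
\[
\int_{\|z\|\ge1/2}U\,d\widehat F\ \ge\ \int h\,d\widehat F\ \ge\ \gamma I_h-CK^2M\Delta\ \ge\ \gamma I_h/2.
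\]
Also $h\ge U/8$ on the shell $5/8\le\|z\|\le7/8$, so Lemma \ref{subharm} gives $I_h\ge c\sup_{B_{1/4}}U$. Thus \eqref{surround} holds for $\widehat F$ with $\rho=1/4$ and $\Gamma=C$.

\emph{Step 2: much of a small ball is far from every centre.} Take $\kappa=36$ and $r=1/144$, and put $\psi(z)=\min_k\|z-\widehat\alpha_k\|$. For $\delta\le1/2$, Lemma \ref{core} covers the centres in $B_r$ by $C\delta^{-2}$ balls of radius $\delta r$. Centres outside $B_r$ are farther than $r/2$ from $B_{r/2}$. So $\{\psi<\delta r\}$ occupies a proportion at most $C\delta^{p-2}$ of $B_{r/2}$. Since $p\ge3$, a small constant $\delta$ makes this at most one half. Therefore
\begin{equation}\label{holes}
\int_{B_r}\min(\psi,r)\,dz\ge c.
\end{equation}

\emph{Step 3: refitting does not help.} Let $k(z)$ be the index of the centre nearest to $z$. Let $\mathcal H$ be the union of the at most $K^2$ hyperplanes that bisect pairs of distinct centres. For arbitrary $m_1,\ldots,m_K$ put $f(z)=\|z-m_{k(z)}\|$ and $f_r=\min(f,r)$. On the interior of the $k$th nearest-centre cell define
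\[
\phi(z)=z+t_k(\widehat\alpha_k-z),\qquad t_k=\frac r{\|\widehat\alpha_k\|+2r}\le\frac12.
\]
The cells are convex and contain their centres, so $\phi$ maps the interior of each cell into itself. It is thus injective, with Jacobian at least $2^{-p}$. For $z\in B_r$ in cell $k$ we have $|\psi(z)-\|\widehat\alpha_k\||\le r$, and hence
\[
\tfrac14\min(\psi(z),r)\le\|z-\phi(z)\|\le r.
\]
Since $z$ and $\phi(z)$ are in the same cell, $\|z-\phi(z)\|\le f_r(z)+f_r(\phi(z))$. Integrating over $B_r$ and using \eqref{holes} gives
\begin{equation}\label{refit}
\int_{B_{2r}}f_r\,dz\ge c.
\end{equation}

\emph{Step 4: return to the sample.} For $\Lambda\ge1$ let
\[
h_1(z)=\min\bigl\{f(z),\ \Lambda K^2\dist(z,\mathcal H),\ \dist(z,\mathcal C^c)\bigr\},
\]
omitting the middle term if $\mathcal H$ is empty. This function is $\Lambda K^2$-Lipschitz. Indeed, if the segment joining two points misses $\mathcal H$, they lie in the same cell. Otherwise both values are at most $\Lambda K^2$ times the length of the segment.

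On $B_{2r}$ we have $h_1\ge f_r$, except within distance $r/(\Lambda K^2)$ of $\mathcal H$. The exceptional set has volume at most $C/\Lambda$. For a large constant $\Lambda$, \eqref{refit} therefore gives $\int h_1\,dF\ge c$. Finally,
\[
\frac1N\sum_i\|\beta_i-m_{\widehat g_i}\|\ge\int h_1\,d\widehat F-\frac1N\sum_i\|\widehat\beta_i-\beta_i\|\ge c-\Lambda K^2\Delta-o_P(1).
\]
The right side does not depend on $m_1,\ldots,m_K$ and tends to $c$ in probability.\qed

\subsubsection*{Proof of Theorem \ref{low}}
(i) For each $K$ take a minimiser $a$, and put $P_K(z)=\prod_k(z-a_k)$. Replacing a complex root by its real part cannot increase the modulus of a polynomial on $\R$. So $P_K$ minimises $\int|P|\,dF$ over all monic polynomials of degree $K$. Since $F$ is atomless, differentiation gives $\int q\,\sgn P_K\,dF=0$ whenever $\deg q<K$. By the Weierstrass theorem, $\int g\,\sgn P_K\,dF\to0$ for every continuous $g$.

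Take $g$ to be a nonnegative bump around a support point of $F$. It follows that every neighbourhood of that point contains a root of $P_K$ for all large $K$. The roots are bounded by Lemma \ref{compact}, so dominated convergence finishes the proof.

(ii) Take $z_0=0$. The average of $\log\|z-b\|$ over the sphere $\|z\|=s$ is a radial subharmonic function of $b$. It is therefore at least its value $\log s$ at $b=0$. By Jensen's inequality, the average of $W_a$ over the sphere is at least $s^K$, with equality only if $W_a=s^K$ on the sphere. Thus $a=0$ is a minimiser. Any other minimiser has $W_a(z)^2=\|z\|^{2K}$ on a set of positive Lebesgue measure. Both sides are polynomials, so they agree everywhere, and all $a_k=0$.

(iii) Identify $\R^2$ with $\mathbb C$, write $z=se^{i\vartheta}$, and put $\sgn P=P/|P|$. Integrals are with respect to area on the unit disc. Minimisers do not depend on the normalisation of the density. Let $\mathcal X$ be the set of positive continuous functions on the closed disc that equal one on its boundary. With the supremum norm this is a Baire space.

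Let $\mathcal X_\delta$ consist of the $f\in\mathcal X$ for which, for some $K$, every minimiser has a centre at distance less than $\delta$ from each point of the disc. This set is open, because by Lemma \ref{compact} minimisers for $f_n\to f$ accumulate only at minimisers for $f$. It suffices to show that it is dense, since then $\bigcap_n\mathcal X_{1/n}$ is dense.

By a radial cut-off and Fej\'er averaging in $\vartheta$, we need only approximate those $f$ that equal one for $s\ge\rho_0$, for some $\rho_0<1$, and are trigonometric polynomials in $\vartheta$ of degree at most some $d_0$. Choose radii $0=r_0<r_1<\cdots<r_l<\rho<1$, with $\rho\ge\rho_0$, such that each point of $[0,1]$ is within $\delta/2$ of some $r_j$. For a large integer $n$ let
\[
P(z)=\prod_{j=0}^l(z^n-r_j^n),\qquad K=(l+1)n,\qquad q=\max(\rho,r_l/\rho)<1.
\]
Every point of the disc is then at distance less than $\delta$ from a root of $P$. Uniformly on $s\ge\rho$,
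\begin{equation}\label{phase}
\sgn P=e^{iK\vartheta}+O(q^n).
\end{equation}

Consider $e_j=\int\overline{\sgn P}\,z^jf$ for $0\le j<K$. There are three cases.
\begin{itemize}[nosep]
\item If $d_0<j<n-d_0$, then $e_j=0$, because all angular frequencies of $\sgn P$ are multiples of $n$.
\item If $j\ge n-d_0$, then $e_j=O(q^n)$ uniformly. Use $|z^j|\le\rho^{n-d_0}$ for $s\le\rho$, and use \eqref{phase} and $f=1$ for $s\ge\rho$.
\item If $j\le d_0$, then $e_j\to0$ by dominated convergence. Indeed, for fixed $s\notin\{r_0,\ldots,r_l\}$ we have $\sgn P=\pm e^{i\nu n\vartheta}+o(1)$, where $\nu\ge1$ is the number of the radii $r_0,\ldots,r_l$ below $s$.
\end{itemize}

Put $\chi(s)=\max(s-\rho,0)(1-s)$ and $\omega_j=2\pi\int_0^1s^{j+1}\chi(s)\,ds$, so that $\omega_j\ge c(1+j)^{-2}$. The three cases give $\sum_j|e_j|/\omega_j\to0$. For $b\in\mathbb C^K$ define
\[
h_b=2\chi(s)\operatorname{Re}\sum_{j=0}^{K-1}b_je^{i(K-j)\vartheta},\qquad(\mathcal Tb)_j=\omega_j^{-1}\int\overline{\sgn P}\,z^jh_b.
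\]
If $\sgn P$ were replaced by $e^{iK\vartheta}$, the real-linear map $\mathcal T$ would be the identity. So \eqref{phase} gives $\|\mathcal Tb-b\|_1\le CK^3q^n\|b\|_1$. For large $n$ we can therefore solve $(\mathcal Tb)_j=-e_j/\omega_j$ for all $j$, and the solution has $\sup|h_b|\le2\|b\|_1\to0$. Then $f+h_b\in\mathcal X$, and by Lemma \ref{planar}(b) its unique minimiser is the set of roots of $P$. Hence $f+h_b\in\mathcal X_\delta$.\qed

\subsubsection*{Proof of Theorem \ref{partial}}
(i) Since $W_{\alpha,k}$ vanishes at the other baselines, $v_k(\alpha;F)=v_k$. If $\tau>1$, then \eqref{foc} fails at $\alpha$, and Theorem \ref{limit} applies.

(ii) For $p\le2$ this is Lemma \ref{planar}(a). For general $p$, Lemma \ref{compact} lets us restrict the centres to a ball containing the support of $F$. The function $\sum_jW_a(\alpha_j)$ vanishes only at relabellings of $\alpha$, and near them it is at least a constant times $d(a,\alpha)$. By compactness it is at least $c\,d(a,\alpha)$ throughout. Also $W_a(z)$ is Lipschitz in $a$, uniformly in $z$, on bounded sets. Hence
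\[
L(a;F)-L(\alpha;F)\ge\bigl\{c\min_k\pi_k-CH(\R^p)\bigr\}\,d(a,\alpha).
\]
Since $\|v_k\|\le CH(\R^p)$, both claims follow for small $\epsilon_0$.

(iii) Relabel so that $\widehat\alpha\to_P\alpha$. Inequalities below hold w.p.a.1, and remainders are uniform in the unit indices. Optimality of $\widehat\beta_i$ gives
\[
\tfrac12c_0\|\widehat\beta_i-\widetilde\beta_i\|^2\le\lambda\bigl\{W_{\widehat\alpha}(\widetilde\beta_i)-W_{\widehat\alpha}(\widehat\beta_i)\bigr\}.
\]
This first shows that the $\widehat\beta_i$ are bounded. Since $W_{\widehat\alpha}$ is Lipschitz on bounded sets, it then gives
\begin{equation}\label{close}
\max_i\|\widehat\beta_i-\beta_i\|\le C\lambda.
\end{equation}

For $i\in G_k$ put $\zeta_i=\widehat\beta_i-\widehat\alpha_k=o_P(1)$. The first-order condition for $\widehat\beta_i$ is
\[
S_i(\widetilde\beta_i-\widehat\beta_i)=\lambda\bigl\{W_{\widehat\alpha,k}(\widehat\beta_i)\,e_i+\|\zeta_i\|\nabla W_{\widehat\alpha,k}(\widehat\beta_i)\bigr\},
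\]
where $e_i$ is a subgradient of the norm at $\zeta_i$. With \eqref{close}, this gives
\begin{equation}\label{kkt}
\lambda^{-1}\Sigma(\alpha_k-\widehat\beta_i)=c_ke_i+o_P(1).
\end{equation}
Subtract \eqref{kkt} for two units $i,j\in G_k$ and take the inner product with $\zeta_j-\zeta_i$. Subgradients are monotone, so $(e_i-e_j)'(\zeta_j-\zeta_i)\le0$. Hence $\zeta_i-\zeta_j=o_P(\lambda)$, and then $e_i-e_j=o_P(1)$.

Now move $\widehat\alpha_k$ and all $\widehat\beta_i$, $i\in G_k$, together in a unit direction $u$. The one-sided derivative of $Q/\lambda$ must be nonnegative, and it has three parts.
\begin{itemize}[nosep]
\item The units in $G_k$ contribute $-\pi_kc_ku'\bar e+o_P(1)$, where $\bar e$ is the average of their $e_i$. Their penalty terms are $o_P(1)$ because $\zeta_i$ does not change.
\item The units in $G_l$, $l\ne k$, contribute $o_P(1)$, because $W_{\widehat\alpha,k}(\widehat\beta_i)=o_P(1)$ for them.
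\item The remaining units contribute $u'v_k+o_P(1)$. Their terms are bounded, and outside any ball around $\alpha_k$ they equal $u'(\alpha_k-\beta_i)W_{\alpha,k}(\beta_i)/\|\alpha_k-\beta_i\|+o_P(1)$. The claim follows from the law of large numbers and $H(\{\alpha_k\})=0$.
\end{itemize}
Taking $u$ to be plus and minus each coordinate vector yields $e_i=v_k/(\pi_kc_k)+o_P(1)$. Since $\tau<1$, all $\|e_i\|<1$, which forces $\zeta_i=0$. Thus $G_k\subseteq\widehat G_k$, and \eqref{kkt} gives the expansion of $\widehat\alpha_k$.

By this expansion and \eqref{close}, units in $\widehat G_k\setminus G_k$ have $0<\|\beta_i-\alpha_k\|\le C\lambda$. If $H$ has a bounded density, there are $O_P(N\lambda^p)$ such units. Since $\widehat\alpha_k^{\rm or}-\alpha_k=o_P(\lambda)$,
\[
\widehat\alpha_k^{\rm post}-\widehat\alpha_k^{\rm or}=\Bigl(\sum_{i\in\widehat G_k}S_i\Bigr)^{-1}\sum_{i\in\widehat G_k\setminus G_k}S_i(\widetilde\beta_i-\widehat\alpha^{\rm or}_k)=O_P(\lambda^{p+1}).\qed
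\]

\subsection{Auxiliary Lemmas}\label{aux}

\begin{lemma}\label{compact}
Let $F$ have at least $K$ support points and a finite $K$th moment. Suppose $F_n\to F$ weakly and $\limsup_nL(a^n;F_n)<\infty$. Then $(a^n)$ is bounded, and each of its limit points $a$ has $L(a;F)\le\limsup_nL(a^n;F_n)$. The set $\mathcal A_K(F)$ is nonempty and compact, and its centres lie in the closed convex hull of the support of $F$.
\end{lemma}

\begin{lemma}\label{planar}
(a) Let $p\le2$. If the $a_k$ are distinct and \eqref{foc} is strict for every $k$, then $a$ is the unique minimiser of $L(\cdot;F)$.

(b) Let $p=2$, and let $F$ have a density and bounded support. If $P$ is monic of degree $K$ and $\int\overline{\sgn P}\,z^j\,dF=0$ for $0\le j<K$, then the roots of $P$ form the unique minimiser.
\end{lemma}

\begin{lemma}\label{subharm}
Let $p\ge2$, and let $U$ be a finite product of distance functions $z\mapsto\|z-b\|$. Then $U$ is subharmonic. If $G$ is a rotation-invariant probability measure on $\{\|z\|\ge2\rho\}$, then $\sup_{B_\rho}U\le2^p\int U\,dG$.
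\end{lemma}

\begin{lemma}\label{core}
Let $p\ge3$, let $a$ be stationary for a probability measure $F$, and let $\rho=\kappa r$ with $\kappa\ge36$. Suppose that, for some $\Gamma\ge1$, every product $U$ of at most $K$ distance functions (including the empty product) satisfies
\begin{equation}\label{surround}
\sup_{B_\rho}U\le\Gamma\int_{\|z\|\ge2\rho}U\,dF.
\end{equation}
Put $n_0=2+2\log(2\Gamma\kappa)$. If $B_r$ contains at least $n_0$ centres, counted with multiplicity, then \eqref{graph} holds in $B_r$ for some orthogonal projection $\Pi$ of rank two. In all cases, for $0<\delta\le1$, the centres in $B_r$ are covered by at most $\max(n_0,25\delta^{-2})$ balls of radius $\delta r$ centred in $B_r$.
\end{lemma}

\subsection{Proofs of auxiliary Lemmas}\label{auxproofs}

\subsubsection*{Proof of Lemma \ref{compact}}
Choose $K$ open balls of positive $F$-measure whose mutual distances exceed some $2\delta>0$. For large $n$ each has $F_n$-measure at least $c$. Let $a^n_k$ be a centre of largest norm. At least one of the balls is at distance $\delta$ or more from all the other $K-1$ centres. Hence $L(a^n;F_n)\ge c\delta^{K-1}(\|a_k^n\|-C)$, which proves boundedness.

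Along a subsequence with $a^n\to a$, we have $\int\chi W_{a^n}dF_n\to\int\chi W_a\,dF$ for every continuous, compactly supported $\chi$ with $0\le\chi\le1$. Letting $\chi\uparrow1$ gives the inequality. Taking $F_n=F$ gives existence and compactness.

Finally, projecting a centre $a_k$ from outside onto the closed convex hull strictly reduces its distance to every support point. This strictly reduces $L$, since $W_{a,k}$ has at most $K-1$ zeros.\qed

\subsubsection*{Proof of Lemma \ref{planar}}
Regard $\R^p$ as a subset of $\mathbb C$. Then $L(a;F)=\int|P|\,dF$ with $P(z)=\prod_k(z-a_k)$. Let $P_1\ne P$ be another monic polynomial of degree $K$.

(a) Partial fractions give $P_1/P=1+\sum_k\theta_k/(z-a_k)$, with the $\theta_k$ not all zero. Away from the centres,
\[
|P_1|\ge|P|\operatorname{Re}(P_1/P)=|P|-\sum_k\langle\theta_k,s_k\rangle W_{a,k},
\]
where $\langle\cdot,\cdot\rangle$ is the inner product of $\R^2$. At the centres, $|P_1(a_k)|=|\theta_k|W_{a,k}(a_k)$. Therefore
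\[
\int(|P_1|-|P|)\,dF\ge\sum_k|\theta_k|\bigl\{F(\{a_k\})W_{a,k}(a_k)-\|v_k(a;F)\|\bigr\}>0.
\]

(b) We have $\int|P_1|\,dF\ge\operatorname{Re}\int\overline{\sgn P}\,P_1\,dF=\int|P|\,dF$. Equality would make $P_1/P$ real on a set of positive area, which is impossible for a nonconstant rational function.\qed

\subsubsection*{Proof of Lemma \ref{subharm}}
For $p\ge2$ the function $\log\|z-b\|$ is subharmonic. Hence so are $\log U$ and $U$. For $z\in B_\rho$, the value $U(z)$ is at most the average of $U$ over $B(z,\rho)$. Since $U\ge0$, that average is at most $2^p$ times the average over $B_{2\rho}$. Spherical averages of a subharmonic function increase with the radius, so the latter is at most $\int U\,dG$.\qed

\subsubsection*{Proof of Lemma \ref{core}}
Suppose that $B_r$ contains $n\ge n_0$ centres. For $\|z\|\ge\rho$ put $u(z)=z/\|z\|$ and $w(z)=W_a(z)/\|z\|^2$. Define
\[
w_0=\int_{\|z\|\ge\rho}w\,dF,\qquad A=w_0^{-1}\int_{\|z\|\ge\rho}uu'\,w\,dF.
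\]
Step 1 will show that $w_0>0$. The matrix $A$ is positive semidefinite with trace one. Let $\Pi$ project onto the span of two orthonormal eigenvectors belonging to its two largest eigenvalues. Fix distinct centres $a_j,a_l\in B_r$, and let $e=(a_j-a_l)/\|a_j-a_l\|$. Neither $A$ nor $\Pi$ depends on this pair.

\emph{Step 1: nearby slopes have little weight.} Let $U$ be the product of the distances to the centres outside $B_r$. On $B_\rho$ we have $W_{a,jl}\le(\rho+r)^{n-2}U$. For $\|z\|\ge2\rho$,
\[
w(z)\ge\frac{(\|z\|-r)^n}{\|z\|^2}U(z)\ge\tfrac12(2\rho-r)^{n-2}U(z).
\]
By \eqref{surround}, it follows that $w_0>0$. Since $(\kappa+1)/(2\kappa-1)\le e^{-1/2}$, it also follows that
\begin{equation}\label{near}
\int_{\|z\|<\rho}W_{a,jl}\,dF\le2\Gamma e^{-(n-2)/2}w_0\le\frac{w_0}\kappa.
\end{equation}

\emph{Step 2: the reflection identity.} By \eqref{foc}, we can define $s_k(a_k)$, of norm at most one, so that $\int s_kW_{a,k}\,dF=0$. Write $d_j=\|z-a_j\|$ and $d_l=\|z-a_l\|$. Subtracting the conditions for $j$ and $l$ gives
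\begin{equation}\label{diff}
\int g\,W_{a,jl}\,dF=0,\qquad g=\frac{d_ls_j-d_js_l}{\|a_j-a_l\|}.
\end{equation}
Now $a_j-a_l=d_js_j-d_ls_l$. Hence $\|g\|=1$ away from the two centres, while $\|g\|\le1$ at them.

For $\|z\|\ge\rho$, put $\nu=(s_j+s_l)/\|s_j+s_l\|$. The reflection $I-2\nu\nu'$ sends $s_j$ to $-s_l$ and $s_l$ to $-s_j$. Thus
\[
g=(I-2\nu\nu')e.
\]
Both $s_j$ and $s_l$ lie in the convex cone of half-angle $\arcsin(1/\kappa)$ around $-u$. So $\nu$ is well defined and lies in that cone too, whence $\|\nu\nu'-uu'\|\le1/\kappa$. Also $W_{a,jl}=\theta w$, where $\theta=\|z\|^2/(d_jd_l)$ satisfies $|\theta-1|\le3/\kappa$. Consequently
\[
\Bigl\|\int_{\|z\|\ge\rho}g\,W_{a,jl}\,dF-w_0(I-2A)e\Bigr\|\le\frac{5w_0}\kappa.
\]
Together with \eqref{near} and \eqref{diff}, this gives $\|(I-2A)e\|\le6/\kappa$.

\emph{Step 3: the trace bound.} The third largest eigenvalue of $A$ is at most $1/3$. So $I-2A$ commutes with $\Pi$ and has all eigenvalues at least $1/3$ on the range of $I-\Pi$. Hence $\|(I-\Pi)e\|\le18/\kappa$, which is \eqref{graph}.

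The covering claim is trivial if $n<n_0$. Otherwise \eqref{graph} gives $\|\Pi(a_j-a_l)\|\ge\|a_j-a_l\|/2$. A maximal $\delta r$-separated set of centres in $B_r$ thus projects to a $\delta r/2$-separated set in a disc of radius $r$. Comparing areas, it has at most $(1+4/\delta)^2\le25\delta^{-2}$ points. By maximality, the balls of radius $\delta r$ around these centres cover all the centres in $B_r$.\qed

\end{document}
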